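\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,times,fullpage,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{shearer}{Shearer's Condition}

\newcommand{\Indep}{\mathrm{Ind}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Local Lemma for Single-Variable Focused Search\\ under Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a local lemma for focused local search algorithms that change one variable at a time. Such an algorithm repeatedly picks a violated constraint, picks one of its variables at random, and redraws that variable from a distribution which may depend on the entire state. Given any positive measure on the finite state space, we assign a charge to each constraint. If the charges satisfy Shearer's condition with slack, for the graph joining constraints that share a variable, then the algorithm reaches a solution, from every initial state and under every rule for picking constraints. We bound its expected running time explicitly.

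When variables are redrawn from a product measure, the charge of a constraint is the probability that it is violated. Thus the Moser--Tardos algorithm works up to Shearer's bound even if it resamples just one random variable of a bad event. For the focused Glauber dynamics of an arbitrary measure the charge is a sum of pseudo-likelihoods, and no independence or mixing assumption is needed. The proof builds a Lyapunov function from the degrees of a solution to a linear system over a field of rational functions.
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Let $\Omega$ be a set of assignments to $n$ variables with finite domains, and let $f_1,\ldots,f_m\subseteq\Omega$. Following Achlioptas and Iliopoulos~\cite{AI}, we call the elements of $\Omega$ \emph{states} and the sets $f_i$ \emph{flaws}. A flaw is \emph{present} at the states it contains, and a state is \emph{flawless} if it lies in no flaw. Each flaw comes with a non-empty \emph{scope} $V_i\subseteq[n]$, the variables that may be changed in order to remove it. A \emph{focused} local search algorithm looks for a flawless state by repeatedly picking a present flaw and making a random change inside its scope.

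The main source of worst-case guarantees for such algorithms is the Lov\'asz Local Lemma (LLL). Let $\Gamma(i)=\{j: V_i\cap V_j\neq\emptyset\}$, so that $i\in\Gamma(i)$. For $S\subseteq[m]$, let $\Indep(S)$ consist of the subsets of $S$ whose members have pairwise disjoint scopes. The strongest form of the LLL that uses only this intersection pattern is due to Shearer~\cite{Shearer}.

\begin{shearer}
A vector $p\in[0,\infty)^m$ satisfies Shearer's condition if for every $S\subseteq[m]$,
\[
Z_S(p):=\sum_{I\in\Indep(S)}(-1)^{|I|}\prod_{i\in I}p_i>0 \enspace .
\]
\end{shearer}

\begin{remark}\label{rem:LLL}
It is enough that there be positive numbers $\psi_i$ such that for every $i\in[m]$,
\begin{equation}\label{eq:LLL}
p_i\prod_{j\in\Gamma(i)}(1+\psi_j)\le\psi_i \enspace .
\end{equation}
Indeed, for $i\in S$ we have $Z_S=Z_{S\setminus\{i\}}-p_iZ_{S\setminus\Gamma(i)}$, and induction on $|S|$ gives $Z_S\ge Z_{S\setminus\{i\}}/(1+\psi_i)$. In particular, taking $\psi_i=1/D$, it is enough that $|\Gamma(i)|\le D$ and $\mathrm{e}p_iD\le 1$ for all $i$.
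\end{remark}

\begin{theorem}[Moser--Tardos~\cite{MT}, Kolipaka--Szegedy~\cite{KS}]\label{thm:MT}
Let $\mu$ be a product measure and let each $f_i$ be determined by the variables in $V_i$. Suppose that $((1+\epsilon)\mu(f_i))_i$ satisfies Shearer's condition. Start from a sample of $\mu$ and repeatedly resample \emph{all} the variables of a present flaw. Then the expected number of steps is at most $m/\epsilon$.
\end{theorem}

Harvey and Vondr\'ak~\cite{HV} extended this to any algorithm whose steps regenerate a measure. Achlioptas and Iliopoulos~\cite{AI} sought tools for focused search in general, where nothing is regenerated. For them $\mu$ is an arbitrary measure, chosen by the analyst. Suppose that addressing $f_i$ at $\sigma$ leads to $\tau$ with probability $\rho_i(\sigma,\tau)$, and that at most $b_i$ states can lead to any one $\tau$ in this way. They give $f_i$ the \emph{charge}
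\begin{equation}\label{eq:AI}
b_i\max_{\sigma\in f_i}\max_{\tau}\ \rho_i(\sigma,\tau)\frac{\mu(\sigma)}{\mu(\tau)} \enspace ,
\end{equation}
and prove convergence, for suitable flaw-choice rules, when the charges obey a condition like~\eqref{eq:LLL}. Their framework was refined in~\cite{AIK,AIS}.

These results credit a step only with the randomness that it uses, as does the partial resampling theorem of Harris and Srinivasan~\cite{HS}. They therefore say little about the most common kind of local search, which changes a single variable per step. In this paper we prove a local lemma for such algorithms, for an arbitrary measure. Informally, it states that
\begin{center}
\emph{changing one random variable of a flaw can be charged as if all its variables had been changed.}
\end{center}

\subsection{One Variable at a Time}

Papadimitriou's walk~\cite{Pap} for $k$-SAT flips a random variable of a violated clause. Under the uniform measure,~\eqref{eq:AI} charges $1/k$ for a clause whose probability is $2^{-k}$, and so does every non-zero charge of~\cite{AIS}. The resulting guarantee covers clauses that meet $O(k)$ others, while the LLL allows about $2^k/\mathrm{e}$. Much more is known on random formulas~\cite{AB,CF,CHH}, but those analyses use the randomness of the input. The walk is also not a slowed-down copy of the Moser--Tardos algorithm, since their running times can be exponentially far apart~\cite{GHJ}.

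For general flaws a single change looks weaker still. If a flaw says that a sum of many variables is too large, then resampling one of them will often not remove it. We show that Shearer's condition suffices nonetheless, for all flaws and all finite product spaces (Theorem~\ref{thm:product}).

\subsection{Beyond Product Measures}

The walks called \emph{harmonic} in~\cite{AI} choose among their possible next states with probability proportional to $\mu$. When a step changes one variable, the harmonic walk is the Glauber dynamics of $\mu$, run only on the variables of present flaws. We obtain a convergence criterion for it that is valid for every $\mu$ (Theorem~\ref{thm:harmonic}).

Our main result, Theorem~\ref{thm:main}, also drops every relation between the algorithm and the measure. It replaces the maximum over $\tau$ in~\eqref{eq:AI} by a geometric mean. Hence $\ln(1/\mu)$ acts as an energy, of which only the \emph{expected} change matters. This allows a drift argument and an LLL argument to be combined. For example, recoloring an endpoint of a monochromatic edge with a uniformly random color is known to succeed with $\Delta+1$ colors on graphs of maximum degree $\Delta$~\cite{CS,BLM}. As discussed in~\cite{AI}, the LLL for the uniform measure cannot reach this number. Our criterion reaches it by changing the measure, and it continues to apply when further constraints of LLL type are present.

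\section{Statement of Results}\label{sec:results}

\subsection{Setup}

Variable $x\in[n]$ has a domain $D_x$ of size at most $M$. Let $\DD=\prod_xD_x$ and let $\emptyset\ne\Omega\subseteq\DD$. All scopes have size at most $k$. We write $\sigma_V$ for the restriction of $\sigma$ to $V\subseteq[n]$, and $\DD_V=\prod_{x\in V}D_x$. The result of giving variable $x$ the value $v$ in $\sigma$ is $\sigma^{x\to v}$. For a measure $\pi$ on $\DD$ with $\pi(\sigma)>0$, let
\[
\pi(v\mid\sigma_{-x})=\frac{\pi(\sigma^{x\to v})}{\sum_{v'\in D_x}\pi(\sigma^{x\to v'})} \enspace .
\]

\begin{definition}
A \emph{single-variable walk} is given by a distribution $\rho^\sigma_{i,x}$ on $\{v\in D_x:\sigma^{x\to v}\in\Omega\}$ for every $i\in[m]$, $\sigma\in f_i$ and $x\in V_i$. It starts at some $\sigma_1\in\Omega$. While the current state $\sigma$ is not flawless, it takes the following step.
\begin{enumerate}
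\item Choose a flaw $f_i$ present at $\sigma$. The rule may be randomized and may depend on the entire past.
\item Choose $x\in V_i$ uniformly at random.
\item Draw $v$ from $\rho^\sigma_{i,x}$ and move to $\sigma^{x\to v}$.
\end{enumerate}
\end{definition}

Non-uniform choices of $x$ can be simulated by sometimes leaving the chosen variable unchanged; see Section~\ref{sec:charging}. Throughout, $\mu$ is a probability measure whose support is exactly $\Omega$. For $0<\epsilon\le1$ let
\begin{equation}\label{eq:T0}
T_0=\frac{3k}{\epsilon}\left(\ln\frac1{\mu(\sigma_1)}+2n\ln\frac{8kM}{\epsilon}\right) \enspace .
\end{equation}
This quantity does not depend on the number of flaws.

\subsection{Definition of Flaw Charges}

For $\sigma\in f_i$ and $x\in V_i$, define $\lambda^\sigma_{i,x}>0$ by
\begin{equation}\label{eq:lambda}
\ln\lambda^\sigma_{i,x}=\E_{v\sim\rho^\sigma_{i,x}}\left[\ln\left(\rho^\sigma_{i,x}(v)\,\frac{\mu(\sigma)}{\mu(\sigma^{x\to v})}\right)\right] \enspace .
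\end{equation}
Let $P_i=\{\sigma_{V_i}:\sigma\in f_i\}$ be the set of \emph{patterns} of $f_i$. The \emph{charge} of $f_i$ is
\begin{equation}\label{eq:charge}
\gamma_i=\sum_{a\in P_i}\ \max_{\sigma\in f_i:\ \sigma_{V_i}=a}\ \prod_{x\in V_i}\lambda^\sigma_{i,x} \enspace .
\end{equation}
The sum over patterns plays the part of $b_i$ in~\eqref{eq:AI}. The product runs over the whole scope, although a step uses only one of its variables.

\subsection{Resampling One Variable}

\begin{theorem}\label{thm:product}
Let $\Omega=\DD$, let $\mu=\prod_x\mu_x$, and let each $f_i$ be determined by the variables in $V_i$. Suppose that $((1+\epsilon)\mu(f_i))_i$ satisfies Shearer's condition for some $0<\epsilon\le1$. Then, for every initial state and every flaw-choice rule, the walk with $\rho^\sigma_{i,x}=\mu_x$ reaches a flawless state in at most $T_0$ expected steps.
\end{theorem}

\subsection{Harmonic Walks}

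\begin{theorem}\label{thm:harmonic}
Let $\Omega$ and $\mu$ be arbitrary and let
\[
p_i=\sum_{a\in P_i}\ \max_{\sigma\in f_i:\ \sigma_{V_i}=a}\ \prod_{x\in V_i}\mu(\sigma_x\mid\sigma_{-x}) \enspace .
\]
Suppose that $((1+\epsilon)p_i)_i$ satisfies Shearer's condition for some $0<\epsilon\le1$. Then, for every initial state and every flaw-choice rule, the walk with $\rho^\sigma_{i,x}=\mu(\,\cdot\mid\sigma_{-x})$ reaches a flawless state in at most $T_0$ expected steps.
\end{theorem}

The product of single-variable conditional probabilities is Besag's pseudo-likelihood~\cite{Besag}. Flaws with disjoint scopes count as independent in Theorem~\ref{thm:harmonic}, however strongly $\mu$ correlates them. The Glauber dynamics of $\mu$ need not mix rapidly, or even be irreducible.

\subsection{A General Theorem}

\begin{theorem}[Main result]\label{thm:main}
Consider any single-variable walk and any $\mu$. Suppose that $((1+\epsilon)\gamma_i)_i$ satisfies Shearer's condition for some $0<\epsilon\le1$. Then, for every initial state and every flaw-choice rule, the walk reaches a flawless state in at most $T_0$ expected steps. In particular, a flawless state exists.
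\end{theorem}

The usual proofs of such theorems take a union bound over records of the flaws addressed. Here a step has at most $kM$ outcomes, while the next flaw may be one of exponentially many in $k$, so a step does not supply enough randomness to pay for its record. We therefore keep no record. Instead we show that Shearer's condition yields a measure under which every pattern is locally as likely as we prescribe, \emph{whatever the values of the other variables}.

\begin{lemma}\label{lem:pseudo}
Let $w_i:\DD_{V_i}\to[0,\infty)$, $i\in[m]$, be such that $(\sum_a w_i(a))_i$ satisfies Shearer's condition, and let $0<\delta<1$. There is a positive probability measure $\pi$ on $\DD$ such that for all $\sigma\in\DD$ and $i\in[m]$,
\begin{equation}\label{eq:pseudo}
\prod_{x\in V_i}\pi(\sigma_x\mid\sigma_{-x})\ge(1-\delta)^k\,w_i(\sigma_{V_i}) \enspace ,
\end{equation}
and such that changing one variable changes $\ln\pi$ by at most $2\ln(2M/\delta)$.
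\end{lemma}

For the right weights, $\ln(\pi/\mu)$ decreases in expectation at every step. The algorithm never computes $\pi$.

\subsubsection{Proofs of Theorems~\ref{thm:product} and~\ref{thm:harmonic} from Theorem~\ref{thm:main}}

If $\rho^\sigma_{i,x}=\mu(\,\cdot\mid\sigma_{-x})$, then the argument of the logarithm on the right of~\eqref{eq:lambda} equals $\mu(\sigma_x\mid\sigma_{-x})$ for every possible $v$. Hence $\gamma_i=p_i$, which gives Theorem~\ref{thm:harmonic}. In the setting of Theorem~\ref{thm:product} we further have $p_i=\sum_{a\in P_i}\prod_{x\in V_i}\mu_x(a_x)=\mu(f_i)$.

\subsection{Sharpness and the Role of Flaw Choice}

The hypothesis cannot be relaxed by any constant factor, already in Theorem~\ref{thm:product}. If all scopes coincide, Shearer's condition reads $\sum_ip_i<1$, and flaws of total measure $1$ can cover $\Omega$. For $k$-CNF formulas the theorem allows $|\Gamma(i)|\le 2^k/((1+\epsilon)\mathrm{e})$, while there are unsatisfiable formulas with $|\Gamma(i)|\le(1+o(1))2^k/\mathrm{e}$~\cite{GST}. A dependence on $\epsilon$ is also necessary. If a single flaw contains all points of $\{0,1\}^n$ but one, then we may take $\epsilon=2^{-n}$, and from a random start the walk needs $\Omega(2^n)$ expected steps.

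The theorems of~\cite{AI} restrict the flaw-choice rule, and later work removed the restriction for commutative algorithms~\cite{Kol,HIK}. Our walks need not be commutative, since $\rho^\sigma_{i,x}$ may depend on all of $\sigma$. Any rule is allowed because the Lyapunov function decreases whichever present flaw is addressed.

On the other hand, Theorem~\ref{thm:main} does not subsume the results of~\cite{AI,AIK,AIS}. These allow moves that change many variables, and they use causality relations that can be sparser than the intersection of scopes.

\subsection{Applications: Greedy Moves and Blind Moves}

Section~\ref{sec:sat} treats satisfiability algorithms that mix random flips with flips chosen by an arbitrary heuristic. They tolerate clause degrees exponential in $k$ if each flip is random with a fixed probability above $1/2$, and the constant $1/2$ is optimal. Section~\ref{sec:aec} uses a non-product measure to analyze an algorithm that makes no reference to that measure. It shows that blindly recoloring one edge at a time finds acyclic edge colorings with $(2+o(1))\Delta$ colors in graphs of degeneracy $o(\Delta)$.

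\section{Charging Flaws}\label{sec:charging}

Abbreviate $\rho=\rho^\sigma_{i,x}$, and write $\mu\propto\mathrm{e}^{-\Phi}$ on $\Omega$. Let $H$ denote entropy and $\mathrm{KL}$ relative entropy, both in nats. Definition~\eqref{eq:lambda} can be rewritten in two ways:
\begin{align}
\ln\lambda^\sigma_{i,x}&=\ln\mu(\sigma_x\mid\sigma_{-x})+\mathrm{KL}\big(\rho\,\big\|\,\mu(\,\cdot\mid\sigma_{-x})\big) \label{eq:KL}\\
&=\E_{v\sim\rho}\big[\Phi(\sigma^{x\to v})-\Phi(\sigma)\big]-H(\rho) \enspace . \label{eq:free}
\end{align}
By~\eqref{eq:KL}, for a given $\mu$ the harmonic walk minimizes all charges at once, as it does in~\cite{AI}. By~\eqref{eq:free}, a move earns a small charge either by being random or by lowering the energy $\Phi$ on average.

\subsection{Non-uniform choice of the variable}

Suppose that an algorithm for CNF formulas flips variable $x$ of the chosen violated clause with probability $\phi_x\le1/r$, where $\phi_x$ may depend on the clause and the state. Consider the single-variable walk that flips its chosen variable $x$ with probability $r\phi_x/2$, and that keeps choosing the same clause until a flip occurs. Its sequence of flips has the same law as that of the algorithm. A coin of bias $t\le1/2$ has entropy at least $2t\ln2$. So for uniform $\mu$,~\eqref{eq:free} gives
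\[
\gamma_i\le\prod_{x\in V_i}2^{-r\phi_x}=2^{-r} \enspace ,
\]
whereas the bound given by~\eqref{eq:AI} is $1/r$.

\subsection{Drift arguments}

Suppose that a function $X$ on $\Omega$ decreases in expectation by at least $c>0$ whenever a present flaw is addressed. Taking $\Phi=\beta X$ with $\beta>0$ in~\eqref{eq:free} gives $\gamma_i\le|P_i|\mathrm{e}^{-\beta c}$, so Theorem~\ref{thm:main} applies once $\beta$ is large. This covers uniform recoloring of vertices with $q\ge\Delta+1$ colors: let $X$ count the monochromatic edges, and take $c=1-\Delta/q$. The theorem is most useful when $X$ decreases only for some of the flaws, and the others have entropy to spare. Section~\ref{sec:aec} is such a case.

\section{Proof of Lemma~\ref{lem:pseudo}}

There are three steps. First, Shearer's condition guarantees a non-zero solution to any system of local linear equations with the corresponding densities. Next, we choose equations that force many ties in a certain maximum, and take that maximum as our potential. Finally, we convert the number of ties into conditional probabilities.

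\subsection{A Local Lemma for Linear Equations}

The following is the quantum LLL of Ambainis, Kempe and Sattath~\cite{AKS}, in the sharp form due to Sattath, Morampudi, Laumann and Moessner~\cite{SMLM}. We need it over a field other than $\mathbb{C}$, so we include the proof.

Let $\K$ be a field and $N\ge1$. For $V\subseteq[n]$ let $\mathcal{H}_V=\K^{[N]^V}$, so that $\mathcal{H}_{[n]}=\mathcal{H}_V\otimes\mathcal{H}_{[n]\setminus V}$.

\begin{lemma}[\cite{AKS,SMLM}]\label{lem:linear}
Let $p$ satisfy Shearer's condition. For each $i\in[m]$ let $W_i\subseteq\mathcal{H}_{V_i}$ be a subspace of codimension at most $p_iN^{|V_i|}$, and let $L_i=W_i\otimes\mathcal{H}_{[n]\setminus V_i}$. Then $\bigcap_iL_i\neq\{0\}$.
\end{lemma}

\begin{proof}
For $S\subseteq[m]$ let $L_S=\bigcap_{j\in S}L_j$ and $R_S=N^{-n}\dim L_S$, so that $R_\emptyset=Z_\emptyset=1$. Fix $i\in S$, and let $A=S\setminus\{i\}$ and $B=S\setminus\Gamma(i)$. Since $L_A\subseteq L_B$, the quotient $L_A/(L_A\cap L_i)$ embeds in $L_B/(L_B\cap L_i)$. The scopes indexed by $B$ avoid $V_i$, so $L_B=\mathcal{H}_{V_i}\otimes W$ for some subspace $W$, and $L_B\cap L_i=W_i\otimes W$. Therefore
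\[
R_A-R_S\le R_B-R_{B\cup\{i\}}\le p_iR_B \enspace .
\]
We show by induction on $|S|$ that $R_S/Z_S\ge R_A/Z_A$ for every $i\in S$. Let $t=R_A/Z_A$. As $B\subseteq A$, the induction hypothesis gives $R_B\le tZ_B$. Hence $R_S\ge t(Z_A-p_iZ_B)=tZ_S$, as claimed. It follows that $R_{[m]}\ge Z_{[m]}>0$.
\end{proof}

\subsection{Forcing Ties}

Given a function $U:\DD\to\R$, an assignment $\sigma\in\DD$ and a variable $x$, define the closed set
\[
C^U_x(\sigma)=\left\{\theta\in\R^{D_x}:\ \theta(v)-\theta(\sigma_x)\le U(\sigma^{x\to v})-U(\sigma)\ \text{ for all }v\in D_x\right\} \enspace .
\]
Thus $\theta\in C_x^U(\sigma)$ exactly when the current value $\sigma_x$ maximizes $v\mapsto\theta(v)-U(\sigma^{x\to v})$.

\begin{lemma}\label{lem:ties}
Let the weights $w_i$ be as in Lemma~\ref{lem:pseudo} and let $b>0$. For each $x$ let $\eta_x$ be a Borel probability measure on $[-b,b]^{D_x}$. There is a function $U:\DD\to\R$, changing by at most $2b$ when one variable changes, such that for all $\sigma\in\DD$ and $i\in[m]$,
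\begin{equation}\label{eq:ties}
\prod_{x\in V_i}\eta_x\big(C^U_x(\sigma)\big)\ge w_i(\sigma_{V_i}) \enspace .
\end{equation}
\end{lemma}

\begin{proof}
Assume first that each $\eta_x$ is the empirical measure of a list $\theta_{x,1},\ldots,\theta_{x,N}$ of rational vectors, with the same $N$ for all $x$ and with repetitions allowed. Let $h\ge1$ be a common denominator of their entries. For $V\subseteq[n]$, $u\in[N]^V$ and $a\in\DD_V$, write
\[
\langle u,a\rangle=\sum_{x\in V}\theta_{x,u_x}(a_x) \enspace .
\]

\noindent{\bf The equations.}
We work over the field $\K=\mathbb{Q}(z)$ of rational functions, with one unknown $F_y$ for each $y\in[N]^n$. For each $i$ fix an injection $\alpha_i$ from $[N]^{V_i}$ to the positive integers. For $a\in\DD_{V_i}$ let $r_{i,a}=\lfloor w_i(a)N^{|V_i|}\rfloor$. For every $i\in[m]$, every $a\in\DD_{V_i}$, every integer $0\le t<r_{i,a}$ and every $u'\in[N]^{[n]\setminus V_i}$, impose the equation
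\begin{equation}\label{eq:system}
\sum_{u\in[N]^{V_i}}\alpha_i(u)^t\,z^{h\langle u,a\rangle}\,F_{(u,u')}=0 \enspace .
\end{equation}
The coefficients do not depend on $u'$. So the equations with a given $i$ say that $F\in W_i\otimes\mathcal{H}_{[n]\setminus V_i}$, where $W_i$ has codimension at most $\sum_ar_{i,a}\le N^{|V_i|}\sum_aw_i(a)$. By Lemma~\ref{lem:linear} there is a non-zero solution. After clearing denominators, every $F_y$ is a polynomial.\smallskip

\noindent{\bf The potential.}
Define
\[
U(\sigma)=\max_{y:\,F_y\ne0}\left\{\frac{\deg F_y}{h}+\langle y,\sigma\rangle\right\} \enspace ,
\]
and let $Y(\sigma)\neq\emptyset$ be the set of maximizers. Any $y\in Y(\sigma)$ is also a candidate in the maximum that defines $U(\sigma^{x\to v})$. Hence, for all $x$ and $v$,
\begin{equation}\label{eq:subgradient}
U(\sigma^{x\to v})-U(\sigma)\ge\theta_{x,y_x}(v)-\theta_{x,y_x}(\sigma_x) \enspace .
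\end{equation}
The right side is at least $-2b$. Exchanging the roles of the two assignments shows that $U$ changes by at most $2b$. Moreover,~\eqref{eq:subgradient} says that $\theta_{x,y_x}\in C^U_x(\sigma)$ for every $y\in Y(\sigma)$ and every $x$.\smallskip

\noindent{\bf Counting ties.}
Fix $\sigma$ and $i$, and let $a=\sigma_{V_i}$. Let $u'$ be the restriction to $[n]\setminus V_i$ of some element of $Y(\sigma)$, and let
\[
A=\{u\in[N]^{V_i}:(u,u')\in Y(\sigma)\}\ne\emptyset \enspace .
\]
Among the Laurent polynomials $z^{h\langle u,a\rangle}F_{(u,u')}$, those of the highest degree are exactly those with $u\in A$. Let $c_u\ne0$ be their leading coefficients. Extracting the coefficient of that highest power of $z$ in~\eqref{eq:system} gives
\[
\sum_{u\in A}\alpha_i(u)^t\,c_u=0\qquad\text{for }0\le t<r_{i,a} \enspace .
\]
If $|A|\le r_{i,a}$, the first $|A|$ of these equations form a non-singular Vandermonde system, which forces all $c_u$ to vanish. Hence $|A|\ge r_{i,a}+1>w_i(a)N^{|V_i|}$. On the other hand, by the previous paragraph,
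\[
A\subseteq\prod_{x\in V_i}\left\{j\in[N]:\theta_{x,j}\in C^U_x(\sigma)\right\} \enspace ,
\]
and this product has $N^{|V_i|}\prod_{x\in V_i}\eta_x(C^U_x(\sigma))$ elements. This proves~\eqref{eq:ties}.\smallskip

\noindent{\bf General measures.}
For each $x$ choose empirical measures $\eta^N_x$ of $N$ rational points of $[-b,b]^{D_x}$ that converge weakly to $\eta_x$ as $N\to\infty$. Let $U_N$ be the corresponding functions, shifted so as to vanish at a fixed assignment. They are uniformly bounded, so along a subsequence they converge to some $U$, which also changes by at most $2b$ when one variable changes.

For $\xi>0$ let $C^{U,\xi}_x(\sigma)$ be the closed set obtained by adding $\xi$ to the right side of each inequality defining $C_x^U(\sigma)$. For large $N$ in the subsequence it contains $C_x^{U_N}(\sigma)$. By the portmanteau theorem,
\[
\prod_{x\in V_i}\eta_x\big(C^{U,\xi}_x(\sigma)\big)\ge\limsup_N\prod_{x\in V_i}\eta^N_x\big(C^{U_N}_x(\sigma)\big)\ge w_i(\sigma_{V_i}) \enspace ,
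\]
where $N$ runs through the subsequence. As $\xi\downarrow0$ the sets $C^{U,\xi}_x(\sigma)$ decrease to $C^U_x(\sigma)$, which gives~\eqref{eq:ties}.
\end{proof}

\subsection{From Ties to Conditional Probabilities}

We now choose $\eta_x$ according to the Gumbel-max identity, familiar from discrete choice theory~\cite{McFadden}.

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
Let $B=2M/\delta$. For a variable $x$, let $(E_v)_{v\in D_x}$ be independent exponential random variables of mean $1$, and let $\theta(v)=-\ln E_v$. We have $\Pr[E_v<1/B]\le1/B$ and $\Pr[E_v>B]\le1/B$. So with probability at least $1-\delta$ all the $E_v$ lie in $[1/B,B]$. Let $\eta_x$ be the law of $\theta$ conditioned on this event.

Apply Lemma~\ref{lem:ties} with $b=\ln B$, and let $\pi\propto\mathrm{e}^{-U}$. Changing one variable changes $\ln\pi$ by at most $2\ln B$, as required. The event $\theta\in C^U_x(\sigma)$ says that $v=\sigma_x$ minimizes $E_v/\pi(\sigma^{x\to v})$. Before conditioning, these ratios are independent exponentials with rates $\pi(\sigma^{x\to v})$, so the event has probability exactly $\pi(\sigma_x\mid\sigma_{-x})$. Consequently
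\[
\eta_x\big(C^U_x(\sigma)\big)\le\frac{\pi(\sigma_x\mid\sigma_{-x})}{1-\delta} \enspace ,
\]
and~\eqref{eq:pseudo} follows from~\eqref{eq:ties}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

For $a\in P_i$ let
\[
w_i(a)=(1+\epsilon)\max_{\sigma\in f_i:\ \sigma_{V_i}=a}\ \prod_{x\in V_i}\lambda^\sigma_{i,x} \enspace ,
\]
and let $w_i(a)=0$ for $a\notin P_i$. Then $\sum_aw_i(a)=(1+\epsilon)\gamma_i$. Let $\pi$ be the measure given by Lemma~\ref{lem:pseudo} with $\delta=\epsilon/(4k)$, and define $g=\ln(\pi/\mu)$ on $\Omega$.

Fix $i$, a state $\sigma\in f_i$ and $x\in V_i$. Let $v$ be drawn from $\rho=\rho^\sigma_{i,x}$. By~\eqref{eq:lambda} and Jensen's inequality,
\begin{align*}
g(\sigma)-\E\,g(\sigma^{x\to v})
&=\ln\pi(\sigma)-\E\ln\frac{\pi(\sigma^{x\to v})}{\rho(v)}-\ln\lambda^\sigma_{i,x}\\
&\ge\ln\pi(\sigma)-\ln\sum_{v'\in D_x}\pi(\sigma^{x\to v'})-\ln\lambda^\sigma_{i,x}
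\;=\;\ln\frac{\pi(\sigma_x\mid\sigma_{-x})}{\lambda^\sigma_{i,x}} \enspace .
\end{align*}
Now average over $x\in V_i$ and use~\eqref{eq:pseudo}. Addressing $f_i$ at $\sigma$ decreases $g$, in expectation, by at least
\[
\frac1{|V_i|}\ln\frac{(1-\delta)^kw_i(\sigma_{V_i})}{\prod_{x\in V_i}\lambda^\sigma_{i,x}}
\ge\frac1{|V_i|}\ln\left((1+\epsilon)\left(1-\frac\epsilon4\right)\right)
\ge\frac1k\ln\left(1+\frac\epsilon2\right)\ge\frac{\epsilon}{3k} \enspace .
\]
This holds for every present flaw, and hence conditionally on the past under every flaw-choice rule. Let $T$ be the number of steps. Summing over the first $t$ steps gives
\[
\frac{\epsilon}{3k}\,\E\min(T,t)\le g(\sigma_1)-\min_{\tau\in\Omega}g(\tau)\le2n\ln\frac{8kM}{\epsilon}+\ln\frac1{\mu(\sigma_1)} \enspace .
\]
The last inequality uses the bound on the changes of $\ln\pi$ and the fact that $\mu(\tau)\le1$. Letting $t\to\infty$ yields $\E\,T\le T_0$. \qed

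\section{Application to Satisfiability with Greedy Moves}\label{sec:sat}

\subsection{Earlier Works and Statement of Result}

Following Selman, Kautz and Cohen~\cite{SKC}, many solvers interleave random flips with flips chosen by a heuristic. Say that an algorithm has \emph{noise} $\nu$ if each step has the following form. A violated clause is chosen arbitrarily. With probability $\nu$, a uniformly random variable of that clause is flipped. Otherwise the algorithm flips any one variable that it likes. Lemma~\ref{lem:ties} gives a guarantee that holds for every heuristic.

\begin{theorem}\label{thm:sat}
Let $1/2<\nu\le1$ and $\epsilon>0$. Consider a CNF formula on $n$ variables in which every clause has exactly $k$ distinct variables and shares a variable with at most $D$ clauses, itself included. If
\[
(1+\epsilon)\,\mathrm{e}D\le2^{(2-1/\nu)k} \enspace ,
\]
then every algorithm with noise $\nu$ finds a satisfying assignment, from every initial assignment, in at most $kn/(\nu\log_2(1+\epsilon))$ expected steps.

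For fixed $\nu<1/2$ and $k\ge3$, there are satisfiable formulas with $D\le3k$ on which some algorithm with noise $\nu$ takes $2^{\Omega(n)}$ expected steps from the all-false assignment.
\end{theorem}

\subsection{Applying our Framework}

Let $D_x=\{-1,1\}$. Give the violating pattern of each clause the weight $(1+\epsilon)2^{-(2-1/\nu)k}$, and all other patterns weight $0$. Shearer's condition holds by Remark~\ref{rem:LLL}.

Let $\zeta$ have the symmetric density $2^{|t|-1}\ln2$ on $[-1,1]$. For $0\le s\le1$ we have $\Pr[\zeta\le s]=2^{s-1}$. For $-1\le s\le0$ we have $\Pr[\zeta\le s]=1-2^{-s-1}\le2^{s-1}$. Let $\eta_x$ be the law of the vector $\theta(v)=\zeta v$, and let $U$ be given by Lemma~\ref{lem:ties} with $b=1$.

Let $s_x\in[-1,1]$ be the change in $U/2$ when $x$ is flipped at $\sigma$. Then $\theta\in C^U_x(\sigma)$ exactly when $-\zeta\sigma_x\le s_x$, so $\eta_x(C^U_x(\sigma))\le2^{s_x-1}$. For a violated clause $i$,~\eqref{eq:ties} therefore gives
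\[
\frac1k\sum_{x\in V_i}s_x\ge\frac1\nu-1+\frac{\log_2(1+\epsilon)}k \enspace .
\]
A heuristic flip lowers $U/2$ by at most $1$. So each step raises $U/2$, in expectation, by at least $\nu\log_2(1+\epsilon)/k$. The values of $U/2$ lie in an interval of length $n$, and the first claim follows as in Section~\ref{sec:mainproof}.

For the second claim, arrange $L\ge3$ disjoint blocks of $k-1$ variables in a cycle. For each variable $x$, take the clause consisting of $\neg x$ and the $k-1$ positive literals of the next block. Add one positive clause, on the first block and one variable of the second. Then $D\le3k$, and the all-true assignment is satisfying.

Let $X$ be the number of true variables. If $X=0$, the positive clause is violated. If $0<X<L$, some block containing a true variable $x$ is followed by an all-false block, so the clause of $x$ is violated. Let the algorithm choose such a clause, and let its heuristic flip $x$. Then $X$ moves by $\pm1$, and while $0<X<L$ it decreases with probability at least $1-\nu>1/2$. It must climb from $0$ to $L=n/(k-1)$ before the formula is satisfied, which takes $2^{\Omega(n)}$ expected steps. \qed

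\section{Application to Acyclic Edge Coloring}\label{sec:aec}

\subsection{Earlier Works and Statement of Result}

An edge coloring is \emph{acyclic} if adjacent edges get different colors and no cycle alternates between two colors. Achlioptas and Iliopoulos~\cite{AI} find such colorings with $\lceil(2+16\sqrt{d/\Delta})\Delta\rceil$ colors in $d$-degenerate graphs of maximum degree $\Delta$. Their algorithm keeps the coloring proper and free of two-colored $4$-cycles at all times, recolors all but two edges of a cycle in each step, and chooses cycles recursively.

We show that none of this is needed to obtain the leading constant $2$. Our lower-order term is worse than theirs; the interest lies in the algorithm. Let $\Omega$ consist of all colorings of the edges with $q$ colors. For each pair of adjacent edges there is a flaw, present when the two edges have the same color. For each even cycle there is a flaw, present when the cycle alternates between two colors. The scopes are the pair and the edges of the cycle. The \emph{blind walk} picks any present flaw and gives a uniformly random edge of it a uniformly random color.

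\begin{theorem}\label{thm:aec}
Let $0<\alpha\le1$, and let $G$ be a $d$-degenerate simple graph of maximum degree $\Delta\ge\mathrm{e}^{31/\alpha}d$. With $q=\lceil(2+\alpha)\Delta\rceil$ colors, the blind walk reaches an acyclic edge coloring in an expected number of steps polynomial in the size of $G$, from every initial coloring and under every flaw-choice rule.
\end{theorem}

\subsection{Background}

We use the following bound, which is credited in~\cite{AI} to Kr\'al'.

\begin{lemma}[\cite{AI}]\label{lem:cycles}
In a $d$-degenerate graph of maximum degree $\Delta$, for every $j\ge1$, each edge lies in at most $2(4d\Delta)^j$ cycles of length $2j+2$.
\end{lemma}

\subsection{Applying our Framework}

Let $X(\sigma)$ count the adjacent pairs of edges with equal colors. Let $\beta=6/\alpha$ and $\mu\propto\mathrm{e}^{-\beta X}$. After an edge is recolored uniformly, the expected number of such pairs containing it is at most $2\Delta/q\le1-\alpha/3$. So the expected change of $X$ is always at most $1$, and it is at most $-\alpha/3$ if the edge was in such a pair. By~\eqref{eq:free}, every factor $\lambda$ is at most $\mathrm{e}^\beta/q$, and those of a pair flaw are at most $\mathrm{e}^{-2}/q$.

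A pair flaw has $q$ patterns and a cycle flaw has fewer than $q^2$. Hence $\gamma_i\le\bar\gamma_i$, where
\[
\bar\gamma_i=\mathrm{e}^{-4}/q\quad\text{for a pair,}\qquad\qquad\bar\gamma_i=\mathrm{e}^{\beta\ell}q^{2-\ell}\quad\text{for a cycle of length $\ell$.}
\]
Let $\psi_i=2\bar\gamma_i\mathrm{e}^{|V_i|}$ and $A=\mathrm{e}^{2\beta+2}$. Since $16A^2=16\mathrm{e}^{4+24/\alpha}\le\mathrm{e}^{31/\alpha}$, we have $Ad/\Delta\le1/(16A)$. Using $q\ge2\Delta$ and Lemma~\ref{lem:cycles}, we get for every edge $x$,
\[
\sum_{i:\,x\in V_i}\psi_i\le2\Delta\cdot\frac{2\mathrm{e}^{-2}}q+4A\sum_{j\ge1}\left(\frac{Ad}\Delta\right)^j\le2\mathrm{e}^{-2}+\frac12<1 \enspace .
\]
Therefore $2\gamma_i\prod_{j\in\Gamma(i)}(1+\psi_j)\le2\bar\gamma_i\mathrm{e}^{|V_i|}=\psi_i$. By Remark~\ref{rem:LLL}, Theorem~\ref{thm:main} applies with $\epsilon=1$.

Here $n$ is the number of edges, $k\le n$ and $M=q$. Also $\ln(1/\mu(\sigma_1))\le n(\ln q+\beta\Delta)$ and $\beta\le\ln\Delta$. So $T_0$ is polynomial in the size of $G$. \qed

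\end{document}
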